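# A Short Comparison Proof for Local Policies in Graph-Structured Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Faizal, Ozdaglar and Wainwright (2026) state two theorems on the exponential near-optimality of $m$-hop policies in graph-structured Markov decision processes, one for a single active agent and one for many agents. We prove the first by letting the agent plan against a worst-case exterior and evaluating one inequality at a maximizer. The argument lowers the constant from $2$ to $\gamma^2$, which is sharp. The second theorem, as printed, has a three-line proof, because its policy class allows arbitrary tie-breaking. The stronger assertion that the published argument aims at, in which every greedy policy is near-optimal, is false even on a path with arbitrarily weak interactions. Our comparison inequality gives a replacement, whose dependence on $m$ and on the number of agents is of optimal order on unions of paths.

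## 1. Introduction

In a graph-structured Markov decision process (MDP), each node of a graph carries a state, an action and a reward, and the next state of a node is affected only by its neighborhood. An optimal policy may nevertheless consult the whole graph. Faizal, Ozdaglar and Wainwright (2026), henceforth FOW, bound the cost of restricting attention to $m$ hops in terms of a matrix $\mathbf C$ of pairwise influences.

Their single-agent proof freezes the states outside a ball and runs a projected $Q$-iteration. It controls the coordinate oscillations of the iterates by induction, using a telescoping lemma for product measures. It then passes to the limit and converts a Bellman residual into a policy loss. Their multi-agent argument develops a similar analysis for second differences. This suggests a question:

> Can a local policy be compared with the global optimum directly, without estimating the oscillations of any value function?

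**Our contributions.** It can, provided that the local policy treats the exterior as an adversary. We treat both theorems of FOW and keep their numbering.

1. We prove the single-agent theorem and its refined form, under the same hypothesis and with a better constant (Theorem 1). Beyond the Bellman equations, the proof uses only the contraction principle and the coupling characterization of total variation.

2. We prove the multi-agent theorem as printed (Theorem 2). This proof relies on ties and yields no useful locality. Proposition 1 shows that relying on ties is unavoidable: under a fixed tie-breaking order the statement is false. Theorem 3 is a guarantee that holds under every tie-breaking rule. It follows from the same lemma as Theorem 1.

## 2. Related Work

We know of no earlier arguments for these two theorems other than those of FOW. Qu et al. (2020) and Chakraborty et al. (2026) derive spatial decay for the value functions of fixed policies, from row-sum and spectral conditions respectively. Zhang et al. (2023) obtain polynomially decaying gaps for an entropy-regularized objective.

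The ingredients of our proof are classical. Planning against worst-case transitions is robust dynamic programming (Givan et al., 2000; Iyengar, 2005; Nilim & El Ghaoui, 2005). Closest in method are Petrik & Subramanian (2014), who show that robustness improves loss bounds for state aggregation. Our policy is a variant of theirs, in which states that agree on a block of nodes are aggregated. Oliehoek et al. (2015) use the optimistic version of the same local recursion, and combine sub-problems to bound the global value from above.

Coordinatewise coupling goes back to Vaserstein (1969) and Dobrushin (1970). Our weighted Hamming distance plays the part of a bisimulation metric (Ferns et al., 2004). Maximizing a difference of two value functions minus a distance is the doubling of variables familiar from viscosity solutions (Crandall et al., 1992). Our contribution is to combine these tools so that the intermediate estimates of FOW become unnecessary.

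The counterexample uses the well-known rigidity of a ferromagnetic chain at zero temperature. See Gamarnik et al. (2014) for correlation decay in static optimization. The negative results of Zhang et al. (2026) concern stationary points of decentralized policy gradient, whereas ours concerns what a policy class can represent.

## 3. Setup

Let $\mathcal G$ be a graph on $[n]$. Write $\mathbb N_i^k$ and $\mathbb T_i^k$ for the sets of nodes at distance at most $k$ and exactly $k$ from $i$. The spaces $\mathcal S=\prod_i\mathcal S_i$ and $\mathcal A=\prod_i\mathcal A_i$ are finite, and

$$
R(s,a)=\sum_{i}R_i(s_i,a_i),\qquad \mathbb P(s'\mid s,a)=\prod_i\mathbb P_i(s_i'\mid s,a),
$$

where $\mathbb P_i$ depends on $(s,a)$ only through the nodes of $\mathbb N_i^1$. We write $\operatorname{osc}(f)=\max f-\min f$.

A policy is a map $\pi:\mathcal S\to\mathcal A$. Its value functions under the discount factor $\gamma\in(0,1)$ are $V^\pi$ and $Q^\pi$. There is a policy $\pi^*$ that is optimal at every state (Puterman, 2014), with value functions $V^*$ and $Q^*$. For every $\pi$,

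$$
Q^*(s,a)-Q^\pi(s,a)=\gamma\sum_{s'}\mathbb P(s'\mid s,a)\,\big(V^*(s')-V^\pi(s')\big)\ \ge 0. \tag{1}
$$

We also use *maximal couplings*: two distributions $\mu,\nu$ on a finite set are the laws of some $X,Y$ with $\Pr(X\ne Y)=d_{\rm TV}(\mu,\nu)$ (Levin & Peres, 2017, Proposition 4.7).

## 4. Main Results

Section 4.1 treats a single active agent. Section 4.2 settles the multi-agent statement of FOW, and Section 4.3 gives its replacement.

### 4.1. The case of the single active agent

Two measures of influence enter the bounds. Each is a maximum of

$$
d_{\rm TV}\big(\mathbb P_i(\cdot\mid s,a),\,\mathbb P_i(\cdot\mid\tilde s,\tilde a)\big). \tag{2}
$$

The *pairwise influence* $\mathbf C_{i,j}$ is the maximum over pairs $(s,a),(\tilde s,\tilde a)$ that agree off node $j$. For $B\subseteq[n]$, the *exterior influence* $h_i^B$ is the maximum over pairs that agree on $B$. In the notation of FOW, $\mathbf H^{(m)}_{1,i}=h_i^{B}$ for $B=\mathbb N_1^m$. Changing one node at a time shows that

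$$
\text{if the two pairs agree off } J\subseteq[n],\text{ then (2) is at most }\sum_{j\in J}\mathbf C_{i,j}. \tag{3}
$$

**Theorem 1.** *Suppose that $R_j=0$ and $|\mathcal A_j|=1$ for all $j\neq1$, and that $\gamma\rho(\mathbf C)<1$, where $\rho$ is the spectral radius. For every $m\ge0$, there is a policy $\pi$ depending only on the states in $\mathbb N_1^m$ such that*

$$
\|Q^\pi-Q^*\|_\infty\le\frac{\gamma^2\operatorname{osc}(R_1)}{1-\gamma}\sum_{\ell\in\mathbb T_1^m}\mathbf H^{(m)}_{1,\ell}\,\big[(\gamma\mathbf C)^m(\mathbf I-\gamma\mathbf C)^{-1}\big]_{1,\ell}. \tag{4}
$$

See Section A for the proof.

The refined bound (6b) of FOW is (4) with $2$ in place of $\gamma^2$. Their bound (5) follows as well, since (3) shows that $\mathbf H^{(m)}_{1,\ell}$ is at most the largest row sum $\|\mathbf C\|_\infty$.

**Proof sketch:** Let $L$ be the value that the agent can secure when an adversary resets the exterior of the ball at every step. The real exterior is no worse than the adversary, so the maximin policy earns at least $L$. To compare $L$ with $V^*$, we maximize $V^*(s)-L(y)$ minus a weighted Hamming distance between $s$ and $y$. One coupled step from the maximizer bounds this maximum by $\gamma$ times itself plus a boundary term.

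### 4.2. The multi-agent problem

Now every node may act and earn rewards. Call $\tilde Q$ an *$m$-local sum* if $\tilde Q=\sum_i\tilde Q_i$, where $\tilde Q_i$ depends only on the states and actions in $\mathbb N_i^{m/2}$. By equation (9) of FOW, a policy $\pi$ is *$m$-hop cooperative* if, for some $m$-local sum $\tilde Q$,

$$
\pi(s)\in\arg\max_a\tilde Q(s,a)\qquad\text{for all }s. \tag{5}
$$

Let $\mathbf W_{i,j}=\mathbb I[j\in\mathbb N_i^2]$. When $\sqrt\gamma\rho(\mathbf C)<1$, the solution of $\mathbf D=\mathbf W+\gamma\mathbf C^\top\mathbf D\mathbf C$ is $\mathbf D=\sum_{r\ge0}\gamma^r(\mathbf C^\top)^r\mathbf W\mathbf C^r$. Put

$$
\mathbf M=(\sqrt\gamma\,\mathbf C^\top)^{m/4-2}\,\mathbf D\,(\sqrt\gamma\,\mathbf C)^{m/4-2},
$$

with the exponent rounded to an integer if necessary.

**Theorem 2** (as stated by FOW)**.** *If $\sqrt\gamma\rho(\mathbf C)<1$ and $m\ge8$, then some $m$-hop cooperative policy $\pi$ satisfies*

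$$
\|Q^\pi-Q^*\|_\infty\le\frac{4\operatorname{osc}(R)\gamma^2\|\mathbf C\|_\infty}{(1-\gamma)^2}\sum_{i\in[n]}\ \sum_{\ell\notin\mathbb N_i^{m/2-1}}\mathbf M_{i,\ell}. \tag{6}
$$

*Proof.* Every action maximizes the $m$-local sum $\tilde Q=0$, so $\pi^*$ satisfies (5). Its gap is zero. The right side of (6) is nonnegative because $\mathbf M$ has nonnegative entries. ∎

One would want more, namely an $m$-local sum *all* of whose greedy policies satisfy (6). The argument of FOW, if valid, would produce one. In general no such sum exists.

**Proposition 1.** *Let $\gamma\in(0,1)$, $\varepsilon\in(0,\frac12]$ and $k\ge1$, and let $m\ge2$ be even. There is an MDP on $k$ disjoint paths of $m+3$ nodes each, with the following properties.*

*(a) Each $\operatorname{osc}(R_i)$ is at most $1$, each column sum of $\mathbf C$ is at most $2\varepsilon$, and $\mathbf C^3=0$.*

*(b) For every $m$-local sum, the policy $\pi$ that selects the lexicographically first maximizer has $\|Q^\pi-Q^*\|_\infty\ge k\gamma^3\varepsilon^3/8$.*

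See Section B for the proof.

In this example $\rho(\mathbf C)=0$, and the right side of (6) vanishes for $m\ge20$. A single path with 23 nodes therefore refutes the stronger statement. The proof shows that any cooperative policy satisfying (6) on this path must break an exact tie at one endpoint according to the state of the other. Moreover, the lower bound does not depend on $m$, so changing the constants or the exponential rate would not repair the statement.

The step that fails in FOW is their Lemma 6, which bounds mixed differences of $\max_\theta f_\theta$ by those of the functions $f_\theta$. Take $f_\theta(x,y)=\theta(x+y)$ with $\theta,x,y\in\{\pm1\}$. The mixed difference $f(1,1)-f(1,-1)-f(-1,1)+f(-1,-1)$ is $0$ for each $f_\theta$, but it is $4$ for $\max_\theta f_\theta=|x+y|$. Their single-agent proof does not use this lemma.

### 4.3. Existence result

Assume only that $\gamma\rho(\mathbf C)<1$, and define

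$$
w_j:=\sum_i\operatorname{osc}(R_i)\big[(\mathbf I-\gamma\mathbf C)^{-1}\big]_{i,j}.
$$

Since $(\mathbf I-\gamma\mathbf C)^{-1}=\sum_{r\ge0}(\gamma\mathbf C)^r$, these weights are nonnegative and satisfy

$$
w_j=\operatorname{osc}(R_j)+\gamma\sum_i w_i\mathbf C_{i,j}. \tag{7}
$$

**Theorem 3.** *Suppose that $\gamma\rho(\mathbf C)<1$. Partition $[n]$ into blocks, each contained in a ball of radius $m/2$. There is an $m$-local sum such that every greedy policy $\pi$ satisfies*

$$
\|Q^\pi-Q^*\|_\infty\le\frac{\gamma^2}{1-\gamma}\sum_{\text{blocks }B}\ \sum_{i\in B}w_i\,h_i^B. \tag{8}
$$

*The sum has one term per block, so the blocks can act without communicating with one another.*

See Section A for the proof.

Only nodes with a neighbor in another block contribute to (8). For example, let $\mathcal G$ be a disjoint union of paths and let $m$ be even. Suppose that all $\operatorname{osc}(R_i)$ and all column sums of $\mathbf C$ are at most $1$, so that $w_j\le1/(1-\gamma)$ by (7). Deleting at most $n/(m+1)$ edges leaves intervals of at most $m+1$ nodes. Since $h_i^B\le1$, the gap is at most

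$$
\frac{2\gamma^2}{(1-\gamma)^2}\cdot\frac{n}{m+1}.
$$

Proposition 1 with $\varepsilon=\frac12$ gives the lower bound $\frac{\gamma^3}{64}\cdot\frac n{m+3}$ in the same class whenever $m+3$ divides $n$. Thus, for fixed $\gamma$, the best guarantee valid for all greedy policies on this class has order $n/m$.

## 5. Discussion

A worst-case exterior makes the local value a lower bound on the policy's real performance, and a single comparison then proves Theorem 1. The loss decays exponentially when all rewards lie far from the block boundaries. When rewards are spread over the graph, maximization over joint actions can transmit influence across any distance in one time step, and $\mathbf C$ does not measure this effect. An exponential multi-agent guarantee that is insensitive to ties therefore needs an additional hypothesis.

## References

Chakraborty, S., Rege, A. K., Monteleoni, C., and Chen, L. A unified framework for locality in scalable MARL. *L4DC*, PMLR 331:367–396, 2026.

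Crandall, M. G., Ishii, H., and Lions, P.-L. User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.*, 27, 1992.

Dobrushin, R. L. Prescribing a system of random variables by conditional distributions. *Theory Probab. Appl.*, 15, 1970.

Faizal, F. Z., Ozdaglar, A., and Wainwright, M. J. On local policies for graph-structured Markov decision processes. *ICML*, PMLR 306, 2026.

Ferns, N., Panangaden, P., and Precup, D. Metrics for finite Markov decision processes. *UAI*, 2004.

Gamarnik, D., Goldberg, D. A., and Weber, T. Correlation decay in random decision networks. *Math. Oper. Res.*, 39:229–261, 2014.

Givan, R., Leach, S., and Dean, T. Bounded-parameter Markov decision processes. *Artificial Intelligence*, 122, 2000.

Iyengar, G. N. Robust dynamic programming. *Math. Oper. Res.*, 30, 2005.

Levin, D. A. and Peres, Y. *Markov Chains and Mixing Times*. 2nd edition, AMS, 2017.

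Nilim, A. and El Ghaoui, L. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 53, 2005.

Oliehoek, F. A., Spaan, M. T. J., and Witwicki, S. Influence-optimistic local values for multiagent planning (extended version). arXiv:1502.05443, 2015.

Petrik, M. and Subramanian, D. RAAM: The benefits of robustness in approximating aggregated MDPs in reinforcement learning. *NIPS*, 2014.

Puterman, M. L. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 2014.

Qu, G., Lin, Y., Wierman, A., and Li, N. Scalable multi-agent reinforcement learning for networked systems with average reward. *NeurIPS*, 2020.

Vaserstein, L. N. Markov processes over denumerable products of spaces, describing large systems of automata. *Problems Inform. Transmission*, 5, 1969.

Zhang, Y., Qu, G., Xu, P., Lin, Y., Chen, Z., and Wierman, A. Global convergence of localized policy iteration in networked multi-agent reinforcement learning. *Proc. ACM Meas. Anal. Comput. Syst.*, 7, 2023.

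Zhang, Y., Murthy, Y., Shi, L., and Wierman, A. Finite-sample convergence in networked average reward MARL: Decentralization pitfalls and entropy remedies. arXiv:2611.04072, 2026.

## A. Proof of Theorems 1 and 3

Fix $B\subseteq[n]$. Put $R_B=\sum_{i\in B}R_i$, and let $V_B^\pi$ be the value of a policy $\pi$ when only the reward $R_B$ is counted. Let $\mathbb P_B(\cdot\mid y,b,z)$ be the law of the next state of $B$ when $B$ has state $y$ and action $b$, and $z$ lists the states and actions outside $B$. Define

$$
L(y)=\max_bQ_B(y,b),\qquad Q_B(y,b)=R_B(y,b)+\gamma\min_z\sum_{y'}\mathbb P_B(y'\mid y,b,z)\,L(y'). \tag{9}
$$

This is the fixed-point equation of a sup-norm $\gamma$-contraction, so it determines $L$.

**Lemma 1.** *Assume $\gamma\rho(\mathbf C)<1$. Let $\sigma$ be any policy, and let $\pi$ be a policy such that $\pi(s)_B$ maximizes $Q_B(s_B,\cdot)$ for every $s$. Then, for every $s$,*

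$$
V_B^\sigma(s)-\kappa_B\ \le\ L(s_B)\ \le\ V_B^\pi(s),\qquad\text{where }\ \kappa_B:=\frac{\gamma}{1-\gamma}\sum_{i\in B}w_ih_i^B .
$$

See Section A.1 for the proof.

**Proof of Theorem 1:** Take $B=\mathbb N_1^m$ and $\sigma=\pi^*$, and let $\pi$ select a maximizer of $Q_B(s_B,\cdot)$ as a function of $s_B$. Since $R_B=R$, Lemma 1 and (1) bound the gap by $\gamma\kappa_B$. A node of $B\setminus\mathbb T_1^m$ has all its neighbors in $B$, so it contributes nothing to $\kappa_B$. For $\ell\in\mathbb T_1^m$ we have $(\mathbf C^r)_{1,\ell}=0$ whenever $r<m$, and hence

$$
w_\ell=\operatorname{osc}(R_1)\big[(\gamma\mathbf C)^m(\mathbf I-\gamma\mathbf C)^{-1}\big]_{1,\ell}.
$$

Thus $\gamma\kappa_B$ is the right side of (4). ∎

**Proof of Theorem 3:** The function $\sum_BQ_B(s_B,a_B)$ is an $m$-local sum, and an action maximizes it exactly when it maximizes every term. Summing Lemma 1 over the blocks with $\sigma=\pi^*$ gives $V^*-V^\pi\le\sum_B\kappa_B$. Now apply (1). ∎

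### A.1. Proof of Lemma 1

**The right inequality:** The actual exterior is one of the candidates for $z$ in (9), so

$$
L(s_B)\le R_B(s_B,\pi(s)_B)+\gamma\sum_{s'}\mathbb P(s'\mid s,\pi(s))\,L(s'_B). \tag{10}
$$

Iterating gives $L(s_B)\le V_B^\pi(s)$.

**The left inequality:** Let $d_w(x,y)=\sum_{j\in B}w_j\,\mathbb I[x_j\ne y_j]$, and set

$$
K:=\max_{s\in\mathcal S,\ y\in\mathcal S_B}\big\{V_B^\sigma(s)-L(y)-d_w(s_B,y)\big\}.
$$

The choice $y=s_B$ shows that it suffices to prove $K\le\kappa_B$.

Let $(s,y)$ attain the maximum, and let $J=\{j\in B:s_j\ne y_j\}$. Put $a=\sigma(s)$, and let $z$ attain the minimum in $Q_B(y,a_B)$. Both $\mathbb P(\cdot\mid s,a)$ and $\mathbb P_B(\cdot\mid y,a_B,z)$ are product measures. Draw $S'$ and $Y'$ from them independently across nodes, with a maximal coupling at each node of $B$. One passes from $(s,a)$ to $(y,a_B,z)$ by changing first the exterior and then the states in $J$. Hence, by (3),

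$$
\Pr(S_i'\ne Y_i')\le h_i^B+\sum_{j\in J}\mathbf C_{i,j}\qquad(i\in B). \tag{11}
$$

Therefore

$$
\begin{aligned}
K+\sum_{j\in J}w_j=V_B^\sigma(s)-L(y)
&\overset{(i)}\le\sum_{j\in J}\operatorname{osc}(R_j)+\gamma\,\mathbb E\big[V_B^\sigma(S')-L(Y')\big]\\
&\overset{(ii)}\le\sum_{j\in J}\operatorname{osc}(R_j)+\gamma K+\gamma\sum_{i\in B}w_i\Big(h_i^B+\sum_{j\in J}\mathbf C_{i,j}\Big)\\
&\overset{(iii)}\le\sum_{j\in J}w_j+\gamma K+(1-\gamma)\kappa_B .
\end{aligned}
$$

Step (i) uses the Bellman equation for $V_B^\sigma$ and the bound $L(y)\ge Q_B(y,a_B)$. Step (ii) uses the definition of $K$ together with (11). Step (iii) uses (7). Cancelling $\sum_{j\in J}w_j$ gives $K\le\kappa_B$. ∎

### A.2. Two remarks

Neither remark is needed for the proofs above.

**The constant in (4) is sharp:** Take the path $1,2,3$ with $m=1$, states and $a_1$ in $\{0,1\}$, and $R_1=s_1$. Let $s_1'=s_2$ and $s_3'=s_3$, and let $s_2'$ have mean $\varepsilon\,\mathbb I[a_1=s_3]$ with $0<\varepsilon<1$. Then $\rho(\mathbf C)=1$, and the right side of (4) equals $\gamma^3\varepsilon/[(1-\gamma)(1-\gamma^2\varepsilon)]$.

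Given a one-hop policy $\pi$, start from $s_1=s_2=0$ with $a_1=\pi(0,0)\ne s_3$. At this state-action pair, $Q^\pi=0$ and $Q^*=\gamma^3\varepsilon/(1-\gamma)$. The ratio of the gap to the bound tends to $1$ as $\varepsilon\to0$.

**The policy of FOW is also covered:** Replace the minimum in (9) by evaluation at a fixed $\bar z$. For a single agent this gives the projected fixed point of FOW, which is cheaper to compute. The proof that $K\le\kappa_B$ is unchanged.

Apply that proof also to the MDP in which $B$ always sees the exterior $\bar z$, with $\sigma=\pi$. In that MDP, (3) still holds, $h_i^B=0$ on $B$, and $V_B^\pi(s)=L(s_B)$. We obtain $L(x)-L(y)\le d_w(x,y)$. By (11) with $J=\emptyset$, inequality (10) then holds in the original MDP with the extra term $(1-\gamma)\kappa_B$, so $L(s_B)\le V_B^\pi(s)+\kappa_B$. Hence the policy of FOW satisfies (4) with $2\gamma^2$ in place of $\gamma^2$.

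## B. Proof of Proposition 1

**Construction:** First let $k=1$. Take the path $1,\dots,p$ with $p=m+3$, and let $I=\{3,5,\dots,p-2\}$.

- Node $1$ and the even nodes have actions in $\{\pm1\}$.
- Nodes $2$, $p-1$ and $p$ have states in $\{\pm1\}$.
- The nodes of $I$ have states in $\{0,1\}$.

All other local spaces are singletons. The next states are conditionally independent, with means

$$
\mathbb E s_2'=\varepsilon a_1,\qquad \mathbb E s_{p-1}'=\varepsilon s_p,\qquad \mathbb E s_p'=0,\qquad \mathbb E s_i'=\varepsilon\,\mathbb I[a_{i-1}\ne a_{i+1}]\quad(i\in I).
$$

With $\eta=\gamma\varepsilon/2$, the reward is

$$
R(s,a)=\eta\,s_2a_2+\eta\,s_{p-1}a_{p-1}-\sum_{i\in I}s_i .
$$

The nonzero entries of $\mathbf C$ are $\mathbf C_{2,1}$, $\mathbf C_{p-1,p}$ and $\mathbf C_{i,i\pm1}$ for $i\in I$, and all of them equal $\varepsilon$. Influence passes only from $\{1,p\}$ to even nodes and from even nodes to $I$. This proves (a).

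**The optimal $Q$-function:** Let $N(a)=|\{i\in I:a_{i-1}\ne a_{i+1}\}|$ and

$$
F(s,a)=s_2a_2+s_{p-1}a_{p-1}-2N(a).
$$

If $s_2=s_{p-1}$, then $F=2$ when every even node plays $s_2$, and $F\le0$ otherwise. If $s_2\ne s_{p-1}$, then $F=0$ when $N(a)=0$, and $F\le0$ otherwise. In both cases $\max_aF=1+s_2s_{p-1}$.

Put $\lambda=\gamma\eta\varepsilon^2$ and $c=\gamma(\eta+\lambda)/(1-\gamma)$. We claim that

$$
Q^*(s,a)=c-\sum_{i\in I}s_i+\eta F(s,a)+\lambda\,a_1s_p . \tag{12}
$$

The maximum of the right side over $a$ is

$$
V(s)=c+\eta+\lambda-\sum_{i\in I}s_i+\eta\,s_2s_{p-1}.
$$

By independence, $\gamma\,\mathbb E[V(s')\mid s,a]=c-2\eta N(a)+\lambda a_1s_p$. Adding $R(s,a)$ returns the right side of (12). It therefore solves the Bellman optimality equation, which proves the claim.

**The cost of an error:** Let $s^\pm$ be the states with $s_2=s_{p-1}=1$, with $s_i=0$ on $I$, and with $s_p=\pm1$. Let $a^\pm$ be the actions in which every even node plays $1$ and $a_1=\pm1$. By (12), $a^\pm$ is optimal at $s^\pm$, and every other action loses at least $\min(2\eta,2\lambda)=2\lambda$.

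From $(s^+,a^+)$, each of $s^+$ and $s^-$ is the next state with probability $\frac12\big(\frac{1+\varepsilon}2\big)^2\ge\frac18$. Since $V^\pi(s)\le Q^*(s,\pi(s))$, identity (1) gives

$$
\|Q^\pi-Q^*\|_\infty\ge\frac{2\gamma\lambda}8=\frac{\gamma^3\varepsilon^3}8\qquad\text{unless }\pi(s^+)=a^+\text{ and }\pi(s^-)=a^-. \tag{13}
$$

**Local sums must tie:** Nodes $1$ and $p$ are at distance $m+2$, so no term of an $m$-local sum $\tilde Q$ involves both $a_1$ and $s_p$. Consequently

$$
\tilde Q(s^+,a^+)-\tilde Q(s^+,a^-)=\tilde Q(s^-,a^+)-\tilde Q(s^-,a^-).
$$

If $a^+$ is greedy at $s^+$ and $a^-$ is greedy at $s^-$, then the left side is nonnegative and the right side is nonpositive. Both sides vanish, so both actions are greedy at both states. A fixed order on actions cannot then select $a^+$ at one state and $a^-$ at the other. By (13), part (b) holds for $k=1$.

**Several paths:** For general $k$, take $k$ independent copies, which preserves (a). An $m$-local sum splits into one function per copy, and its lexicographically first maximizer is obtained copy by copy. Thus $Q^*-Q^\pi$ is a sum of $k$ nonnegative functions of separate variables, and their maxima add. ∎
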